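# How Much of the Sample Does a Learnt Prior Cost? A Tight Bound for the Hard-Margin SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

The prior PAC-Bayes bound learns a prior from $r$ of the $m$ training examples and divides its whole complexity term by $m-r$. This paper asks whether those $r$ examples are really lost. Take features in the unit ball and a learning rule that ignores the order of the examples. Suppose that its weight vector scores every training example at least one, and let $\Delta\ge1$ bound its squared distance to the centre of the prior. We prove that, with probability $1-\delta$, the error is at most a universal constant times
$$\frac{\Delta+\ln(1/\delta)}{m-r}+\frac{\Delta}{m}\ln\Big(e+\frac m\Delta\Big).$$
The logarithmic term is thus divided by the size of the whole sample. For the hard-margin Support Vector Machine (SVM) without bias, the $m$ inside the logarithm can also be replaced by the inverse squared margin. Together with the known margin bound, this determines the worst-case error of the SVM up to constants for every split, provided that $\Delta$ and $1/\delta$ exceed universal constants.

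## 1 Introduction

Ambroladze, Parrado-Hernández and Shawe-Taylor [1] tightened the PAC-Bayes margin bound by centring the prior on an SVM trained with part of the data. Their bound is governed by one observable quantity, the distance that the weight vector travels when the remaining examples are added. The examples that trained the prior are not counted in the bound, although the final classifier is trained on them too.

Later work has studied when such a split pays off [5]. It has also recovered the discarded examples by training further priors, either on both halves of the data [10] or sequentially [12]. The split can be avoided altogether when the algorithm has a worst-case stability guarantee [11]. Our question is different: with one split, one observed distance and no stability assumption, what is the best bound that holds?

The answer has two terms with different denominators. The squared distance is divided by the number of held-out examples. The logarithmic factor that accompanies it in margin bounds is divided by the total number of examples. When a fraction $1/\ln m$ of the data is held out, the logarithm disappears.

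The closest earlier result is the optimal SVM margin bound of Hanneke and Kontorovich [8]. Its proof can be adapted to a learnt prior, but it then divides the logarithmic term by the held-out size, as [1] does. Our bound is never worse than either of these by more than a constant, and it can be better by a factor of order $\ln m$.

Section 2 reviews these bounds. Section 3 proves the new one and extends it to several priors and to soft margins. Section 4 shows that it is tight, and Section 5 concludes.

## 2 PAC-Bayes Bound with a learnt prior

We represent a labelled pattern by $z=y\phi(x)$, an element of the unit ball of a separable Hilbert space $H$. The sample $S$ consists of $m$ independent draws from a distribution $\mathcal D$. A fixed set of $r<m$ positions forms the subsample $R$, and $n=m-r$. Classifiers have no bias term, and all maps are assumed measurable.

**Definition (True error)** The error set of $w\in H$ is $E(w)=\{z:\langle w,z\rangle\le0\}$, and $\operatorname{err}(w)=\mathcal D(E(w))$.

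**Definition (Fitting)** The vector $w$ *fits* a set of examples if $\langle w,z\rangle\ge1$ for each of them. The hard-margin SVM is the fitting vector of least norm. We set it to zero when no vector fits.

**Definition (Displacement)** A rule $S\mapsto w_S$ is *symmetric* if it is invariant under permutations of $S$. Given also a rule $R\mapsto v_R$ for the centre of the prior, the *displacement* is
$$\Delta=\max\{1,\|w_S-v_R\|^2\}.$$

We write $L(x)=\ln(e+x)$ and $\lambda=\ln(e/\delta)$. The symbol $\lesssim$ hides universal constants. Note that $L(x)/x$ is decreasing, so $dL(V/d)$ is increasing in $d$.

**Theorem 2.1 (Prior PAC-Bayes Bound [1])** *With probability at least $1-\delta$, for every $w$, the Gaussian $Q$ with mean $w$ and identity covariance satisfies*
$$\mathrm{KL}(\hat Q_{S\setminus R}\,\|\,Q_{\mathcal D})\le\frac{\frac12\|w-v_R\|^2+\ln\frac{n+1}\delta}{n},$$
*where $\hat Q_{S\setminus R}$ and $Q_{\mathcal D}$ are the held-out and true errors of the stochastic classifier.*

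If $w_S$ fits $S$, scaling both means by a factor of order $\sqrt{L(n/\Delta)}$, with a union bound over scalings, gives
$$\operatorname{err}(w_S)\lesssim\frac{\Delta L(n/\Delta)+\lambda}{n}.\tag{1}$$
A logarithm of this kind is unavoidable in bounds that hold for all large-margin vectors at once [7, 9].

For the SVM itself, it is proved in [8] that $\operatorname{err}(w_S)\lesssim(\|w_S\|^2+\lambda)/m$. The entropy inequality (3.10) of that paper depends on the variance of the weight vector. Applied conditionally on $R$, it also gives
$$\operatorname{err}(w_S)\lesssim\frac{\Delta L(\|w_S\|^2/\Delta)+\lambda}{n}.\tag{2}$$
We therefore regard both (1) and (2) as known.

## 3 Recovering the examples spent on the prior

**Theorem 3.1 (Whole-sample bound)** *For all distributions $\mathcal D$ on the unit ball, all $0\le r<m$, all $\delta\in(0,1)$, all symmetric rules $w_S$ and all rules $v_R$, the following holds with probability at least $1-\delta$. If $w_S$ fits $S$, then*
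$$\operatorname{err}(w_S)\lesssim\frac{\Delta+\lambda}{m-r}+\frac\Delta m\,L\Big(\frac m\Delta\Big).\tag{3}$$
*For the hard-margin SVM, $L(m/\Delta)$ may be replaced by $L(\min\{m,\|w_S\|^2\}/\Delta)$.*

The idea is as follows. Suppose that the error is much larger than $\Delta/n$. Redrawing $n$ examples then moves the weight vector only a little, yet it replaces most of the error set. Repeating this along a tree produces many nearby classifiers with almost disjoint error sets. All of them fit a common fraction of the sample, and this limits the mass of the union of those sets.

### 3.1 Bounds for several classifiers at once

Let $G$ be a symmetric $T\times T$ matrix with $G\succeq I/2$ and diagonal entries at most one. For $x\in H^T$ put $\|x\|_G^2=\sum_{s,t}(G^{-1})_{st}\langle x_s,x_t\rangle$. Then
$$\max_t\|x_t\|^2\le\|x\|_G^2\le2\sum_t\|x_t\|^2.\tag{4}$$
If $G\succeq BB^\top$, the matrix $G^{-1/2}B$ is a contraction. Hence
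$$x_t=\sum_aB_{ta}h_a\ \text{ for all }t\quad\Longrightarrow\quad\|x\|_G^2\le\sum_a\|h_a\|^2.\tag{5}$$
For $w\in H^T$ let $E(w)=\bigcup_tE(w_t)$. We identify $v\in H$ with $(v,\dots,v)$. In the next two lemmas $G$, $v$ and $\Lambda\ge1$ are fixed, and $z_1,\dots,z_M$ are independent draws from $\mathcal D$.

**Lemma 3.2 (Errors inside a fixed region)** *Fix a measurable set $U$ and sets $A_1,\dots,A_T\subseteq\{1,\dots,M\}$ of size at least $M/2$. With probability at least $1-\delta$, every $w$ such that $\|w-v\|_G^2\le\Lambda$ and each $w_t$ fits $\{z_i:i\in A_t\}$ satisfies*
$$\mathcal D(U\cap E(w))\le\frac{48\Lambda\, L\big(TM\mathcal D(U)/\Lambda\big)+8\ln(1/\delta)}{M}.$$

**Proof** We use a PAC-Bayes argument with a linear exponential moment, as in [4]. Set $\ell=L(TM\mathcal D(U)/\Lambda)$ and $\kappa=\min\{1,Te^{-\ell}\}$.

Let $P$ and $Q$ be Gaussians with means $v$ and $w$, independent across the coordinates of an orthonormal basis of $H$, with covariance $G/(8\ell)$ in each coordinate. In infinite dimension, scores are almost surely convergent series. We have $\mathrm{KL}(Q\|P)\le4\ell\Lambda$. For $\omega\sim Q$, the score $\langle\omega_t,z\rangle$ is normal with mean $\langle w_t,z\rangle$ and variance at most $1/(8\ell)$.

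Let $X_i(\omega)$ indicate that $z_i\in U$ and $\langle\omega_t,z_i\rangle\le1/2$ for some $t$ with $i\in A_t$. Let $p_i(\omega)$ be its mean over $z_i$. Then
$$\mathbb E_{z_i}e^{\kappa1_U(z_i)-X_i}=1+\mathcal D(U)(e^\kappa-1)-p_ie^\kappa(1-e^{-1})\le e^{2\kappa\mathcal D(U)-p_i/2}.$$
Multiply over $i$, integrate over $P$, and apply Markov's inequality and the change of measure inequality. With probability at least $1-\delta$, every $Q$ satisfies
$$\tfrac12\sum_i\mathbb E_Qp_i\le\sum_i\big(\mathbb E_QX_i-\kappa1_U(z_i)\big)+2\kappa M\mathcal D(U)+\mathrm{KL}(Q\|P)+\ln\tfrac1\delta.$$

The Gaussian tail bound gives $\mathbb E_QX_i\le\kappa1_U(z_i)$, and the choice of $\ell$ gives $\kappa M\mathcal D(U)\le\Lambda$. A point of $U\cap E(w_t)$ is counted with $Q$-probability at least $1/2$ by every index in $A_t$. The left side is therefore at least $M\mathcal D(U\cap E(w))/8$. ∎

The second lemma is specific to the SVM. Its reduction to counting deleted sets, and the use of the dual coefficients in that count, follow [8], which covers the case $T=1$. We need a version for several SVMs in the norm $\|\cdot\|_G$.

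**Lemma 3.3 (Several SVMs with common examples)** *Fix $W>0$ and finite subsets $F_1,\dots,F_T$ of the unit ball. Let $w_t$ be the SVM of $F_t\cup\{z_1,\dots,z_M\}$. With probability at least $1-\delta$, if each $w_t$ fits its examples, $\max_t\|w_t\|^2\le W$ and $\|w-v\|_G^2\le\Lambda$, then*
$$\mathcal D(E(w))\lesssim\frac{\Lambda L(T^2W/\Lambda)+\ln(1/\delta)}M.$$

**Proof** Fix $M+k$ points. For a set $I$ of $k$ indices, let $w^I$ be the tuple of SVMs trained without the points of $I$. Call $I$ *bad* if $w^I$ meets the three conditions of the lemma and $z_i\in E(w^I)$ for all $i\in I$. Define
$$\Phi(\rho)=\prod_{j=1}^\rho\Big(2+\frac{160T^2W}j\Big)$$
for integers $\rho\ge0$, and $\Phi(\rho)=0$ for $\rho<0$.

*Claim.* For all $u\in H^T$, all index sets $O$ with $|O|\le k$ and all integers $\rho$, at most $2^{k-|O|}\Phi(\rho)$ bad sets $I\supseteq O$ have $\|w^I-u\|_G^2\le\rho/4$.

This is clear if $\rho<0$ or $|O|=k$. Otherwise we use induction on $\rho+k-|O|$ and write $K=2^{k-|O|}$. Projecting $u$ onto a closed convex set at distance $h$ lowers its squared distance to each point of that set by at least $h^2$. After one such projection in $\|\cdot\|_G$, we may assume that each $u_t$ fits $F_t$ and has $\|u_t\|^2\le W$.

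*Case 1: $\langle u_t,z_i\rangle\le1/2$ for some $t$ and some $i\notin O$.* By induction, at most $K\Phi(\rho)/2$ of the sets contain $i$. For the others, $w^I$ lies in the half-space $\{x:\langle x_t,z_i\rangle\ge1\}$, which by (4) is at distance at least $1/2$ from $u$. Projecting $u$ onto it shows that there are at most $K\Phi(\rho-1)\le K\Phi(\rho)/2$ of these.

*Case 2: all these scores exceed $1/2$.* No bad $I\supseteq O$ then has $w^I=u$, so we may assume $\rho\ge1$. The vector $2u_t$ fits $F_t\cup\{z_i:i\notin O\}$, so the SVM $w'_t$ of that set has $\|w'_t\|^2\le4W$.

By the optimality conditions, $w'_t$ is a nonnegative combination of examples of score one, with coefficients summing to $\|w'_t\|^2$. Let $\alpha_i$ be the coefficient of $z_i$ summed over $t$, so that $\sum_i\alpha_i\le4TW$. For $i\in I$ put $\xi_i^I=\max_t(1-\langle w^I_t,z_i\rangle)\ge1$. Since $w'_t$ is feasible for the problem solved by $w_t^I$, we have $\langle w_t^I,w'_t-w_t^I\rangle\ge0$. Thus
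$$\tfrac12\|w'-w^I\|_G^2\le\sum_t\langle w'_t,w'_t-w_t^I\rangle\le\sum_{i\in I\setminus O}\alpha_i\xi_i^I.\tag{6}$$

At most $K\Phi(\rho-1)$ of the sets have $\|w'-w^I\|_G^2\le(\rho-1)/4$. Any index in $I\setminus O$ shows that this squared distance is at least one. For the remaining sets it is therefore at least $\max\{1,(\rho-1)/4\}\ge\rho/5$, and the right side of (6) is at least $\rho/10$.

Fix $i\notin O$ and an integer $s\ge1$. If $\xi^I_i\ge s$, then $w^I$ lies in one of $T$ half-spaces whose squared distance from $u$ is at least $(s-1/2)^2\ge s/4$. By induction this happens for at most $TK\Phi(\rho-s)$ of the sets being counted. Summing over those sets gives
$$\sum_{I\ni i}\xi^I_i\le2TK\sum_{s\ge1}\Phi(\rho-s)\le4TK\Phi(\rho-1).$$
By (6), the remaining sets number at most $(160T^2W/\rho)K\Phi(\rho-1)$. This proves the claim.

Now take $u=v$, $O=\emptyset$ and $\rho=\lceil4\Lambda\rceil$. There are at most $2^k\Phi(\rho)$ bad sets, and
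$$\ln\Phi(\rho)\le\rho\ln\big(2e(1+80T^2W/\rho)\big)\lesssim\Lambda L(T^2W/\Lambda).$$
Let $X=\mathcal D(E(w))$ when the conditions of the lemma hold, and $X=0$ otherwise. Then $\mathbb EX^k$ is the probability that the last $k$ of $M+k$ independent draws form a bad set. By exchangeability,
$$\mathbb EX^k\le2^k\Phi(\rho)\Big/\binom{M+k}k\le\Phi(\rho)(2k/M)^k.$$
For $k=\lceil\ln(\Phi(\rho)/\delta)\rceil$, Markov's inequality gives $\Pr(X>2ek/M)\le\delta$. ∎

### 3.2 Resampling along a tree

**Proposition 3.4 (Fixed displacement and norm)** *In the setting of Theorem 3.1, fix $d\ge1$ and $W>0$. Let $V=m$. For the SVM, $V=W$ is also allowed. For a large enough universal constant $c_1$, put*
$$\varepsilon=c_1\Big(\frac{d+\lambda}n+\frac dmL(V/d)\Big).$$
*Then*
$$\Pr\big(w_S\text{ fits }S,\ \|w_S\|^2\le W,\ \|w_S-v_R\|^2\le d,\ \operatorname{err}(w_S)>\varepsilon\big)\le\delta.$$

**Proof** No hidden constant below depends on $c_1$.

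If $m<128n$, condition on $R$ and take $T=1$, $G=1$, $M=n$ and $\Lambda=d$. The result follows from Lemma 3.2 with $U=H$ when $V=m$, and from Lemma 3.3 when $V=W$.

Assume now that $m\ge128n$ and that the probability exceeds $\delta$. Then $\varepsilon<1$, so $n\ge c_1\lambda$. Put $\beta=\delta^2/4$. For $c_1\ge5$ we have $2^{-n}\le\beta/4$.

*Step 1: samples from which we can keep moving.* A *move* from $S$ to $S'$ selects $n$ positions uniformly at random and redraws their examples. Call it *good* if the following hold:

- $w_S$ and $w_{S'}$ fit their samples;
- both have squared norm at most $W$ and error above $\varepsilon$;
- $\|w_S-w_{S'}\|^2\le4d$.

For $S\sim\mathcal D^m$, the pair $(S,S')$ is exchangeable. Since the rule is symmetric, the retained examples can play the role of $R$ for either sample. Given the positions and the retained examples, $S$ and $S'$ are independent with the same law. By Jensen's inequality, the move is good with probability at least $\delta^2$.

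Let $\mathcal A_0$ contain all samples, and define
$$\mathcal A_{k+1}=\{S\in\mathcal A_k:\Pr(\text{good},\ S'\in\mathcal A_k\mid S)\ge\beta\},\qquad\mathcal A=\bigcap_k\mathcal A_k.$$
Round $k$ discards good moves of total probability at most $2\beta\,\mathcal D^m(\mathcal A_k\setminus\mathcal A_{k+1})$. These losses sum to at most $2\beta<\delta^2$, so $\mathcal A$ has positive measure.

Call a move *admissible* if it is good and ends in $\mathcal A$. By passing to the limit, a move from any $S\in\mathcal A$ is admissible with probability at least $\beta$. A path of $g$ moves from $S$ is therefore admissible with probability at least $\beta^g$.

Call such a path *spread* if it selects at least $gn/2$ distinct positions. Suppose that $gn\le m/16$, and reveal the $gn$ selections one at a time. Each repeats an earlier one with conditional probability at most $(g-1)n/(m-n)\le1/16$. Hence
$$\Pr(\text{not spread})\le2^{gn}16^{-gn/2}=2^{-gn}\le\beta^g/4.\tag{7}$$

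*Step 2: the trees.* Let $\mathcal T_0$ be a single vertex. The root of $\mathcal T_{j+1}$ has 100 branches. Each branch is a path of $5^j$ edges, called a *stem of level $j$*, followed by a copy of $\mathcal T_j$. Thus $\mathcal T_j$ has $100^j$ leaves and depth less than $5^j/4$. Its number of edges $N_j$ satisfies
$$N_{j+1}=100(5^j+N_j),\qquad5^j+N_j\le2\cdot100^j.$$
To *run* a tree from $S$, place $S$ at the root and make an independent move along each edge.

Consider a path followed by $\mathcal T_j$, and put $T=100^j$. For a stem $a$ of $\mathcal T_j$, let $i(a)$ be its level and let $\mathbf 1_a$ indicate the leaves below it. The matrix
$$G=\tfrac12I+\tfrac14\mathbf 1\mathbf 1^\top+\sum_a2^{-i(a)-3}\,\mathbf 1_a\mathbf 1_a^\top$$
has diagonal entries at most one.

Suppose that a run from $S$ is admissible and that the initial path changes the weight vector by $h$. There are $100^{j-i}$ stems of level $i$, and each changes the weight vector by at most $2\sqrt d\,5^i$ in norm. By (5), the tuple $w$ of vectors at the leaves satisfies
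$$\|w-w_S\|_G^2\le4\|h\|^2+\sum_{i<j}100^{j-i}\,2^{i+3}\cdot4d\,25^i\le4\|h\|^2+64dT.\tag{8}$$

*Step 3: the error sets are almost disjoint.* Let $g=\lfloor m/(16n)\rfloor\ge8$, and let $J$ be the largest integer with $8\cdot100^J\le g$. For a universal constant $c_2$ determined below, put
$$\eta_j=c_2\,\frac{(j+1)\,dL(n\varepsilon/d)+\lambda}{5^jn},\qquad\varepsilon_j=\varepsilon-\sum_{i<j}\eta_i.$$
Both $n\varepsilon/d$ and $n\varepsilon/\lambda$ are at least $c_1$, and $L(x)/x\to0$. So $\varepsilon_j\ge\varepsilon/2$ for every $j$, once $c_1$ is large compared with $c_2$.

*Claim.* For $j\le J$ and every $S\in\mathcal A$, with probability at least $p_j=(\beta/2)^{N_j}$, a run of $\mathcal T_j$ from $S$ is admissible and the error sets of its leaves cover mass at least $100^j\varepsilon_j$.

For $j=0$ this holds because every sample in $\mathcal A$ has error above $\varepsilon$. Assume it for some $j<J$, and put $T=100^j$ and $q=\beta^{5^j}p_j$. Run the branches of $\mathcal T_{j+1}$ in turn. Condition on those already run, and let $U$ be the union of the error sets of their leaves.

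By (7) and induction, the next branch has all of the following properties with probability at least $3q/4$:

- it is admissible;
- its stem is spread;
- its leaves satisfy $\mathcal D(E(w))\ge T\varepsilon_j$.

If $\mathcal D(U)\ge100T\varepsilon$, the required mass has already been reached and admissibility is all we need.

Otherwise, condition also on all the positions selected in this branch, and suppose that the stem is spread. At the end of the stem, the positions it selected hold $M$ independent draws from $\mathcal D$, where $5^jn/2\le M\le5^jn$. Let $A_t$ index those that survive to leaf $t$. These sets are fixed by the conditioning, and $|A_t|\ge M-5^jn/4\ge M/2$.

When the branch is admissible, $\|h\|^2\le4d\,25^j$, so (8) is at most $80dT$. Apply Lemma 3.2 with $v=w_S$, $\Lambda=80dT$ and failure probability $q/4$. Here
$$\frac{TM\mathcal D(U)}\Lambda\le2\cdot500^j\,\frac{n\varepsilon}d,\qquad\ln\frac4q\lesssim T\lambda.$$
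The lemma therefore gives $\mathcal D(U\cap E(w))\le T\eta_j$ for a suitable $c_2$.

So with conditional probability at least $q/2$, the branch is admissible and, unless the required mass was already reached, it adds mass at least $T\varepsilon_{j+1}$ to $U$. All 100 branches do this with probability at least $(q/2)^{100}\ge p_{j+1}$. This proves the claim.

*Step 4: a long path with a short displacement.* We use Ball's Markov type inequality for Hilbert space [3], and recall its proof. Let $\mathsf K$ be the kernel on $\mathcal A$ of a move conditioned to be admissible. By exchangeability, it is reversible for the law of $S$ given that the move is good and both of its ends lie in $\mathcal A$.

The function $f(S)=w_S$ is bounded on $\mathcal A$, and $1-x^g\le g(1-x)$ on $[-1,1]$. By the spectral theorem, the stationary chain satisfies
$$\mathbb E\|f(S_g)-f(S_0)\|^2=2\langle f,(I-\mathsf K^g)f\rangle\le2g\langle f,(I-\mathsf K)f\rangle\le4gd.$$
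Hence there is a starting point $S_0\in\mathcal A$ from which $\|f(S_g)-f(S_0)\|^2\le8gd$ with probability at least $1/2$. Fix this $S_0$.

The law of the conditioned path has density at most $\beta^{-g}$ with respect to that of $g$ unconditioned moves. Together with (7), this shows that an unconditioned path from $S_0$ is admissible, is spread and has $\|h\|^2\le8gd$ with probability at least $\beta^g/4$.

*Step 5: the contradiction.* Follow this path by a run of $\mathcal T_J$. Put $T=100^J$, so that $g/800<T\le g/8$, and put $q=\beta^gp_J/4$. By Steps 3 and 4 and (8), with probability at least $q$ the whole run is admissible, the path is spread, and
$$\mathcal D(E(w))\ge T\varepsilon/2,\qquad\|w-w_{S_0}\|_G^2\le\Lambda:=32gd+64dT\lesssim dT.$$

The tree redraws at most $N_Jn\le gn/4$ positions in total. If the path is spread, it therefore leaves $M\ge gn/4\ge m/128$ new examples that belong to the sample of *every* leaf. Condition on all the positions and on all the other draws. These $M$ examples are still independent draws from $\mathcal D$.

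If $V=m$, apply Lemma 3.2 with $U=H$. If $V=W$, apply Lemma 3.3, taking for $F_t$ the other examples at leaf $t$. In both cases use failure probability $q/2$, for which $\ln(2/q)\lesssim T\lambda$. With positive probability the conclusion of the lemma holds together with the event above, and so
$$\frac{T\varepsilon}2\lesssim\frac{Td\,\big(L(V/d)+\ln T\big)+T\lambda}m.$$
Since $\ln T\le m/n$, this gives $\varepsilon\lesssim\varepsilon/c_1$, which is false for large $c_1$. ∎

**Proof of Theorem 3.1** For each integer $a\ge1$, apply Proposition 3.4 with $d=a$, $V=m$ and failure probability $\delta2^{-a-1}$, and let $W\to\infty$. Taking $a=\lceil\Delta\rceil$ gives (3).

For the SVM, apply it also for all integers $a,b\ge1$, with $d=a$, $V=W=a\,e^{bm/(an)}$ and failure probability $\delta2^{-a-b-1}$. The resulting error bound is $\lesssim(a+b+\lambda)/n$. The observed sample meets the norm and distance conditions for
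$$a=\lceil\Delta\rceil,\qquad b=\big\lceil(an/m)\,L(\|w_S\|^2/a)\big\rceil.$$
This gives (3) with $\|w_S\|^2$ in place of $m$ inside $L$. The failure probabilities sum to $\delta$. ∎

### 3.3 Several priors and soft margins

As in [1], a union bound lets us choose among several scalings of the prior. For the splits used in the experiments of [1], all integer lengths can be included at the cost of a constant factor.

**Corollary 3.5 (Angle between the two SVMs)** *Let $1\le r\le m/2$. Let $\theta$ be the angle between the hard-margin SVMs $w_R$ and $w_S$, let $\gamma=1/\|w_S\|$, and put $\Delta_\theta=\max\{1,\gamma^{-2}\sin^2\theta\}$. With probability at least $1-\delta$, if $S$ is separable then*
$$\operatorname{err}(w_S)\lesssim\frac{\Delta_\theta L(\gamma^{-2}/\Delta_\theta)+\lambda}m.$$

**Proof** Use the centres $jw_R/\|w_R\|$ for $j=0,1,\dots$, with failure probabilities $\delta/((j+1)(j+2))$. The angle is acute because $\langle w_R,w_S-w_R\rangle\ge0$. The choice $j=\lfloor\gamma^{-1}\cos\theta\rfloor$ has displacement at most $2\Delta_\theta$. It adds to $\lambda$ a term $\lesssim L(\gamma^{-2})\le\Delta_\theta L(\gamma^{-2}/\Delta_\theta)$. ∎

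In this range of $r$ the corollary also follows from (2). Section 4 shows that its logarithm is necessary.

**Corollary 3.6 (Soft margins)** *For any symmetric rule, put $\xi_i=(1-\langle w_S,z_i\rangle)_+$ and $\xi_i'=(1-\langle v_R,z_i\rangle)_+$. With probability at least $1-\delta$, whether or not $w_S$ fits $S$, the bound (3) holds with $\Delta$ replaced by*
$$1+\|w_S-v_R\|^2+\sum_{i\in R}(\xi_i-\xi'_i)^2+\sum_{i\notin R}\xi_i^2.$$

**Proof** We use the usual embedding of slack variables as extra coordinates. Give each example an independent uniform tag $\tau\in\{1,\dots,N\}$, where $N\ge2m^2/\delta$, and map it to $(z,e_\tau)/\sqrt2$. The rule $\sqrt2\,(w_S,\sum_i\xi_ie_{\tau_i})$ is symmetric and always fits the tagged sample. Its error is at least $(1-m/N)\operatorname{err}(w_S)$.

Apply Theorem 3.1 with centre $\sqrt2\,(v_R,\sum_{i\in R}\xi_i'e_{\tau_i})$ and failure probability $\delta/2$. The tags are distinct with probability at least $1-\delta/2$, and then the displacement is at most twice the stated quantity. ∎

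## 4 Tightness of the bound

We now test the bound on explicit distributions. Define
$$B=\min\Big\{1,\ \ \frac{W+\lambda}m,\ \ \frac{d+\lambda}n+\frac dmL\Big(\frac{\min\{m,W\}}d\Big)\Big\}.$$
Apply Theorem 3.1 once with the given split and once with $r=0$ and centre zero. For $d\ge1$, with probability at least $1-\delta$, an SVM that fits $S$ with $\|w_S-w_R\|^2\le d$ and $\|w_S\|^2\le W$ has error $\lesssim B$.

**Theorem 4.1 (Matching lower bound)** *There is a universal constant $c_0$ with the following property. For all $1\le r<m$, $c_0\le d\le W$ and $0<\delta\le1/32$, there is a finitely supported, linearly separable distribution on the unit ball for which, with probability at least $2\delta$, the hard-margin SVMs satisfy*
$$\|w_S-w_R\|^2\le d,\qquad\|w_S\|^2\le W,\qquad\operatorname{err}(w_S)\gtrsim B.$$

**Proof** Put $V=\min\{m,W\}$. We have $B\le B_1+B_2+B_3$, where
$$B_1=\min\Big\{1,\frac\lambda m\Big\},\quad B_2=\min\Big\{1,\frac Wm,\frac{d+\lambda}n\Big\},\quad B_3=\min\Big\{1,\frac dmL(V/d)\Big\}.$$
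It suffices to attain each term separately. The first two constructions use rare points, as in [6]. The third uses the coupon-collector effect behind the lower bounds of [2, 7], arranged here so that the SVM itself is forced to err. Let $e_0,e_1,\dots$ be orthonormal.

*(a)* Put mass $p=\min\{1/2,\ln(1/(2\delta))/(2m)\}$ on $(e_1-e_0)/\sqrt2$ and the rest on $e_0$. With probability at least $e^{-2pm}\ge2\delta$, only $e_0$ is drawn. Then $w_S=w_R=e_0$, and the error is $p\gtrsim B_1$.

*(b)* Let $k=\lceil mB_2/12\rceil\le m$. Put mass $1/(8m)$ on each rare point $(e_i-e_0)/\sqrt2$, $1\le i\le k$, and the rest on $e_0$. The SVM of any sample containing $e_0$ is
$$e_0+(1+\sqrt2)\sum_{i\text{ seen}}e_i.$$
It misclassifies every unseen rare point, and its squared norm is at most $1+6k\le W$.

With probability at least $5/8$, the subsample $R$ contains $e_0$ and at most $k/2$ of the $m$ draws are rare. The error is then at least $k/(16m)\gtrsim B_2$. Moreover $\|w_S-w_R\|^2\le6Y$, where $Y$ counts the rare held-out draws. For $c_0$ large, $\mathbb EY\le\max\{d,\lambda\}/24$.

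If $\lambda\le d$, then $\Pr(6Y>d)\le1/4$, and all the requirements hold with probability at least $3/8$. If $\lambda>d$, we require $Y=0$ instead. All the requirements then hold with probability at least $\frac58e^{-\lambda/12}\ge2\delta$.

*(c)* If $V/d$ is below a universal constant, then $B_3\lesssim B_2$. So assume that $V/d$ is large, and put
$$s_0=\frac d{50},\qquad N=\Big\lfloor\frac{\sqrt{s_0V}}2\Big\rfloor,\qquad a=\frac1{\sqrt{30N}},\qquad\kappa=\frac{5s_0}N\le\frac12.$$
The support consists of
$$\zeta_0=ae_0,\qquad\zeta_*=a(1-\kappa)e_0+\frac1N\sum_{i=1}^Ne_i,\qquad\zeta_i=ae_0-\frac{e_i}2\quad(1\le i\le N).$$
These points lie in the unit ball, and $2e_0/a$ fits them all.

Give each $\zeta_i$ with $i\ge1$ the mass $p$ defined by $N(1-p)^m=s_0$. Then
$$\frac{\ln(N/s_0)}{2m}\le p\le\frac{\ln(N/s_0)}m,\qquad Np\le\frac{N^2}{s_0m}\le\frac14.$$
Give mass $1/4$ to $\zeta_*$, and the rest, which is at least $1/2$, to $\zeta_0$.

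The number $s$ of unseen points among $\zeta_1,\dots,\zeta_N$ has mean $s_0$. Its variance is at most $s_0$, because the events of being unseen are negatively correlated. For $c_0$ large, Chebyshev's inequality shows that, with probability at least $1/4$, we have $|s-s_0|\le s_0/2$, $\zeta_0\in R$ and $\zeta_*\in S$.

On this event put $h=5s_0/s\in[10/3,10]$ and
$$w=\frac{e_0}a+h\sum_{i\text{ unseen}}e_i.$$
Every training example has score exactly one under $w$. Also
$$w=Nh\,\zeta_*+2h\sum_{i\ge1\text{ seen}}\zeta_i+\big(30N-Nh(1-\kappa)-2h(N-s)\big)\zeta_0,$$
and all these coefficients are nonnegative. By the optimality conditions, $w=w_S$.

We have $\|w_S\|^2=30N+sh^2\le30N+d\le W$. Since $\zeta_0\in R$, we also have $\|w_R\|^2\ge30N$. The inequality $\langle w_R,w_S-w_R\rangle\ge0$ now gives
$$\|w_S-w_R\|^2\le\|w_S\|^2-\|w_R\|^2\le d.$$
Each unseen point has score $1-h/2<0$. The error is therefore at least $s_0p/2\gtrsim B_3$. ∎

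The symmetry assumption in Theorem 3.1 cannot be dropped. Use construction (c) with $n$ in place of both $m$ and $W$, train the SVM on the held-out examples alone, and take $v_R=e_0/a$. For $n/d$ large, the error is of order $(d/n)L(n/d)$ with constant probability, however large $r$ is.

The improvement over (1) and (2) can persist when those bounds use their best split. Fix $\delta$, and consider the regime in which $\|w_S\|^2\ge m$ and $\Delta$ has order $1+n/\sqrt m$. It arises from construction (b) with $k=\lceil\sqrt m\rceil$, after adding a frequent point of norm $m^{-1/2}$ in a new direction. Both (1) and (2) are then at least of order $(\ln m)/\sqrt m$ for every $n$. With $n=\lceil m/\ln m\rceil$, the bound (3) has order $1/\sqrt m$, which is the order of the true error.

## 5 Conclusions and open questions

For a symmetric rule that fits its sample, the examples spent on the prior are only partly lost. The displacement and the confidence term are divided by the held-out size, whereas the logarithmic term is divided by the full sample size. For the hard-margin SVM, in the range of Theorem 4.1, no bound based on the displacement and the margin can improve on $B$ by more than a constant.

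The resampling tree appears only in the proof, so the bound needs the same two training runs as [1]. Our constants are large, and we claim no numerical gain on benchmark data. Finding practical constants is one open question. Another concerns noisy data: Corollary 3.6 pays for squared slacks, and we do not know whether the empirical margin error can take their place.
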